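# Approximating the minimum directed tree cover below $\ln D^+$ when the outdegree is at least polylogarithmic

Claude

*Autonomous unpublished manuscript*

**Abstract.** The directed tree cover problem (DTCP) asks for a cheapest rooted directed tree whose nodes form a vertex cover of a digraph with nonnegative arc costs. Let $n$ be the number of nodes and $D^+$ the maximum outdegree. Nguyen stated an approximation ratio of $\max\{2,\ln D^+\}$. For every fixed $\delta>0$ and all digraphs with $D^+\ge(\ln n)^{1+\delta}$, we give a randomized polynomial-time algorithm with expected ratio
$$\ln D^+-(1-o(1))\ln\ln\ln D^+ .$$
The bound is relative to the cut relaxation. For such a bound the degree condition is nearly necessary: some digraphs with $D^+=\Omega(\ln n/\ln\ln n)$ have integrality gap at least $\ln D^++\frac19\sqrt{\ln D^+}$.

## 1 Introduction

Let $G=(V,A)$ be a loopless digraph with costs $c:A\to\mathbb Q_+$. A *directed tree cover* is a tree of $G$, directed away from its root, that contains an end of every arc. DTCP is the problem of finding one of minimum cost.

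The undirected version was introduced by Arkin, Halldórsson and Hassin [1] and has a 2-approximation [6]. Nguyen [10] showed that the directed version contains weighted set cover, and presented a primal-dual algorithm with stated ratio $\max\{2,\ln D^+\}$. Hibi and Fujito [8] obtained the ratio $O(\log n)$, both for DTCP and for directed Steiner tree in quasi-bipartite graphs. For the latter problem with $k$ terminals, Friggstad, Könemann and Shadravan [4] proved the bound $2H_k$ relative to the cut relaxation, where $H_k$ is the harmonic number.

For weighted set cover with sets of size at most $k$, the best published ratio we know is $H_k-\Omega(\log^2k/k)$ for fixed $k$, due to Gupta, Lee and Li [7]. This still exceeds $\ln k$ for large $k$. Trevisan [11] showed that $\ln k-O(\ln\ln k)$ is NP-hard to achieve.

We go below $\ln D^+$ by an unbounded term whenever $D^+\ge(\ln n)^{1+\delta}$ (Theorem 2). The gain is asymptotic, and the algorithm uses randomness and linear programming. The proof has two main parts: an estimate on the elements that random sampling leaves uncovered, and a way to use one sample at all cost scales of Edmonds' algorithm [3]. Sampling followed by greedy repair is a standard idea for set cover (see [7]).

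We do not improve the stated ratio for small degrees. In fact Theorem 1 shows that this ratio cannot hold for all digraphs relative to the cut relaxation, even with $H_{D^+}$ in place of $\ln D^+$. The proof in [10] compares its output with a feasible dual solution of that relaxation, so it cannot be correct as written. We use only the formulation from [10].

Section 2 introduces the rooted problem and Section 3 its relaxation. Section 4 contains the algorithm and its analysis.

We write $\delta^-(S)$ for the arcs entering $S$, and $x(F)=\sum_{e\in F}x_e$. We call $x(F)$ the *mass* of $F$.

## 2 Minimum $r$-branching cover problem

A directed tree cover with root $r$ is an *$r$-branching cover*. Since all roots can be tried, we fix $r$.

### 2.1 Star systems as a special case

A *star system* consists of vertices, including a root $r$, and *stars*. A star $h$ has one tail, a set of heads not containing $r$, and a cost $c_h\ge0$. A set of stars is *spanning* if every vertex can be reached from $r$ by passing from tails to heads. A star *enters* $S$ if it has a head in $S$ and its tail outside $S$. A *fractional solution* is a vector $x\ge0$ such that every nonempty vertex set avoiding $r$ is entered by stars of mass at least 1.

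A star system with at most $D\ge3$ heads per star gives a DTCP instance with $D^+=D$, as follows.

- Give each star a node, with zero-cost arcs to its heads.
- Give each vertex $v$ a zero-cost pendant arc, and a zero-cost binary out-tree with one leaf for each star $h$ with tail $v$. Join that leaf to the node of $h$ at cost $c_h$.
- Add zero-cost pendant arcs at $r$ until its outdegree is $D$.

The pendant arcs force every vertex of the system into a tree cover, whose root must then be $r$. Hence the two optima agree.

## 3 Integer programming formulation for minimum $r$-branching cover

The formulation of [10], adapted there from [9], has the relaxation
$$\min\{c\cdot x:\ x\ge0,\ \ x(\delta^-(S))\ge1\text{ for all }S\subseteq V\setminus\{r\}\text{ inducing an arc}\}.\tag{1}$$
It can be solved in polynomial time, using minimum cuts for separation. Let $\mathrm{LP}$ be its value.

**Lemma 1.** In polynomial time one can construct a star system with at most $D^+$ heads per star, and a fractional solution of cost $\lambda\le\mathrm{LP}$, with the following properties.

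1. A spanning set of cost $C$ yields an $r$-branching cover of cost at most $C+2\,\mathrm{LP}$.
2. There is a set $U$ of at most $n$ vertices such that every other non-root vertex is a head of a zero-cost star with tail in $U$.

*Proof.* Let $x$ be optimal for (1). As in [9], put $U=\{v\ne r:x(\delta^-(v))\ge\frac12\}$, so that $U\cup\{r\}$ is a vertex cover.

For each $v\in U$, subtract the least cost in $\delta^-(v)$ from all arcs of $\delta^-(v)$. These least costs sum to at most $2\,\mathrm{LP}$, and a branching pays each at most once. Raise $x$ to 1 on one zero-cost arc into each $v\in U$. If $v\in S$, this arc either enters $S$ or lies in $S$. Thus $x(\delta^-(S))\ge1$ for every $S\not\ni r$ meeting $U$.

The vertices of the system are $r$, the nodes of $U$, and a vertex $p_{sv}$ for each arc $(s,v)$ with $s\notin U\cup\{r\}$ and $v\in U$. Arcs into $r$ are dropped. The other arcs become stars with the same cost and mass:

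- an arc from $U\cup\{r\}$ to $U$ is kept;
- an arc $(u,s)$ with $s\notin U\cup\{r\}$ gets tail $u$ and heads all the vertices $p_{sv}$;
- an arc $(s,v)$ with $s\notin U\cup\{r\}$ gets tail $p_{sv}$ and head $v$.

Add zero-cost stars of mass 1 from $v$ to each $p_{sv}$. The arcs corresponding to a spanning set connect $r$ to all of $U$, so both properties hold.

Let $S\not\ni r$ be nonempty. If none of the added stars enters $S$, then $S$ meets $U$. In that case every arc entering $(S\cap U)\cup\{s:\text{some }p_{sv}\in S\}$ corresponds to a star entering $S$. So we have a fractional solution. ∎

The next theorem explains the degree condition. It is not used in the algorithm.

**Theorem 1.** For every sufficiently large $q$ there is an instance with $D^+=2q$ and $\ln n=O(q\ln q)$ on which (1) has integrality gap at least $\ln D^++\frac19\sqrt{\ln D^+}$.

*Proof.* It suffices to exhibit the gap in a star system. Indeed, in the digraph of Section 2.1, give the arc into the node of $h$ the mass $x_h$, and give all other arcs mass 1. Suppose $S\not\ni r$ induces an arc and none of those other arcs enters it. Then $S$ contains a nonempty set of vertices of the system, and every star entering that set gives an arc entering $S$.

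By [2, Theorem C.1] there is a system of $q$ sets on $q$ elements with a fractional cover $\zeta$ of value $k\in[1,q]$, in which every cover uses at least $\rho k$ sets, where $\rho=\ln q-O(\ln\ln q)$. Covering all but $u$ elements therefore needs at least $\rho k-u$ sets. Put $p=\lfloor\sqrt\rho\rfloor$.

We define *blocks* of levels $i=0,\dots,q$. Each has a start, an end and a *width* $a_i=(pq)^{i-q}$.

- A level-0 block has one copy of the ground set. For each set $Z$ it has a separate start-to-end path of $\lfloor pk\rfloor$ stars. Each of these stars costs $a_0/(pk)$ and has the copy of $Z$ as additional heads. Zero-cost stars lead from the end to all inner path vertices.
- A level-$i$ block consists of $pq$ blocks of level $i-1$ in series, its *children*, followed by a zero-cost star to a new end. Regard the ends of the children as $p$ copies of the ground set, and add $p-1$ further copies. For each $Z$ and each choice of one copy of each kind, an *upper star* leads from the end of the block to the two copies of $Z$. It costs $a_i/(qp(p-1)k)\le a_{i-1}/4$.

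The instance is one level-$q$ block starting at $r$, with a zero-cost star from $r$ to its end.

*Fractional cost.* Give mass 1 to zero-cost stars, $\zeta_Z/\lfloor pk\rfloor$ to path stars and $\zeta_Z/p$ to upper stars. This costs $2/p$.

Let $S\not\ni r$ be nonempty and entered by no zero-cost star. If $S$ contains the end of a block, take such a block of highest level. The upper stars of its parent enter $S$ with mass at least $1-1/p$. The paths carry a flow of value at least $1/p$ from $r$ to that end, which supplies the rest. If $S$ contains no end, it consists of copied elements that are not tails, and each of these receives mass at least 1.

*Integral cost.* Fix a spanning set. Call a block *open* if a complete path is bought in each of its level-0 blocks. Let $\omega$ be the total width of the open level-0 blocks. Every level-0 block needs $\rho k$ stars, and an open one needs $\lfloor pk\rfloor-1$ more. So level 0 costs at least $\rho/p+\omega/2$.

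A simple path through a block from start to end cannot use the upper stars of that block, so it crosses all the children in order. By induction the block is then open. Hence the end of a non-open child must be a head of a bought upper star of its parent.

It follows that a block with $u$ open children needs at least $p\rho k-u$ upper stars. It also needs $(p-1)\rho k$ of them for the further copies. Use the first bound for non-open blocks and the second for open blocks. Over all levels, the open children of non-open blocks have total width at most $\omega$. So the upper stars cost at least
$$\frac\rho p+(1-\omega)\frac{\rho}{p(p-1)}-\frac\omega4 .$$
The total cost is at least $2\rho/p+1/4$, and the gap is at least $\rho+p/8$. ∎

## 4 Approximating the minimum $r$-branching cover

We work with the star system and the fractional solution $x$ of Lemma 1. If $\lambda=0$, the zero-cost stars are spanning, so assume $\lambda>0$. Fix $\delta>0$ and put $\varepsilon=\delta/(2+2\delta)<1/2$.

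### 4.1 Preliminary observations and algorithm overview

**Preliminary observations.** Let $R$ be a set of stars, called *free*. Replace each star $h$ by arcs from its tail to its heads, of length 0 if $h\in R$ and $c_h$ otherwise. Let $\Phi(R)$ be the minimum length of a spanning $r$-arborescence. Such an arborescence gives a spanning set of cost at most $c(R)+\Phi(R)$.

Run Edmonds' primal-dual algorithm with all dual variables growing at unit speed, and call its clock the *stage*. A *source* is a strong component of the tight arcs that avoids $r$ and is entered by no tight arc. An arc becomes tight when the total duration for which it has entered sources equals its length. If $\nu(\theta)$ is the number of sources at stage $\theta$, then by [3]
$$\Phi(R)=\int_0^\infty\nu(\theta)\,d\theta .$$
Sources are disjoint and each meets $U$, so $\nu(\theta)\le n$.

**Lemma 2.** Suppose two free sets differ only in stars with no head in $S$. Then $S$ is a source at stage $\theta$ for both or for neither.

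*Proof.* Suppose it is a source for one of them. In that run no arc entering $S$ is tight up to stage $\theta$. As long as this holds, the sources meeting $S$ lie in $S$ and are determined by the tight arcs with head in $S$. These sources in turn determine when such arcs become tight. By induction over the events, the two runs agree on all arcs with head in $S$. ∎

Put a *token* on each source at stage 0. Whenever the sources change, each new source contains an old one, and it inherits the token of one such old source. The other tokens die. Token $i$ thus holds increasing sets $S_i(\theta)$ during a lifetime $[0,\theta_i)$, and $\sum_i\theta_i=\Phi(R)$. Since no tight arc enters a source, we have:

> (∗) If $h$ enters $S_i(\theta)$, then by stage $\theta+c_h$ either $i$ has died or the tail of $h$ has joined $S_i$.

Hence $h$ enters $S_i$ for a total duration of at most $c_h$. Integrating the cut constraints gives $\theta_i\le\lambda$.

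Let $\Theta$ be the set of powers of two in $(\lambda/(2n),\lambda]$, called *scales*. A star is *dear at $\theta$* if $c_h>\theta/16$. Let $\mu_\theta(S)$ be the mass of the dear stars with a head in $S$. A source $S$ at stage $\theta$ is *exposed* if $\mu_\theta(S)\ge1-\varepsilon$. Let $\nu^*(\theta)$ be the number of exposed sources.

**Lemma 3.** For every free set $R$:

(a) the sources at stage $\theta$ satisfy $\sum_S(1-\mu_\theta(S))^+\le2\lambda/\theta$;

(b) $\Phi(R)\le6\lambda/\varepsilon+2\sum_{\theta\in\Theta}\theta\,\nu^*(\theta)$.

*Proof.* Let token $i$ hold $S$ at stage $\theta$. At every earlier stage $\theta'$, the set $S_i(\theta')\subseteq S$ is entered by stars of cost at most $\theta/16$ and of total mass at least $1-\mu_\theta(S)$.

(a) For $\theta'\le\theta/2$, these stars have their tails in $S$ by (∗). So $\frac\theta2(1-\mu_\theta(S))\le\sum_{h:\,\text{tail in }S}x_hc_h$. Sum over the sources.

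(b) Consider the pairs $(i,\theta')$ with $\theta'<\theta_i$. They have total measure $\Phi=\Phi(R)$. We discard two kinds of pairs, of total measure at most $\Phi/4$.

- Discard those with $\theta'\ge\frac89\theta_i$.
- For each token $j$, let $\sigma_j$ be the first stage $\ge\theta_j$, if any, at which the last set of $j$ lies in a source. If $i$ holds that source, discard $(i,\theta')$ for $\theta'\in[\sigma_j-\theta_j/8,\sigma_j]$.

Let $(i,\theta')$ be a remaining pair, and let $h$ enter $S_i(\theta')$ with $c_h\le\theta'/8$. By (∗), the tail of $h$ joins $S_i$ at a stage $\sigma\in(\theta',\theta'+c_h]$.

We claim that $\sigma$ is the first stage $\ge8c_h$ at which this tail lies in a source. Otherwise, let $j$ be the last token to hold the tail before $\sigma$. Then $\theta_j\ge8c_h$ and $\sigma_j=\sigma$, so the pair was discarded.

Thus $h$ determines $\sigma$ and $i$, and it occurs in this way for remaining pairs of measure at most $c_h$. So the remaining pairs at which such stars have mass at least $\varepsilon$ have measure at most $\lambda/\varepsilon$.

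A non-exposed source at stage $\theta$ gives pairs with this much mass for all $\theta'\in[\theta/2,\theta)$. Therefore
$$\sum_{\theta\in\Theta}\frac\theta2\big(\nu(\theta)-\nu^*(\theta)\big)\le\frac\Phi4+\frac\lambda\varepsilon .$$
Since $\nu$ is nonincreasing, is at most $n$ and vanishes after stage $\lambda$, we also have $\Phi\le\lambda+\sum_{\theta\in\Theta}\theta\nu(\theta)$. The two inequalities give (b). ∎

**Algorithm overview.** There are three phases.

- Phase I buys a random sample of stars.
- Phase II treats the scales in increasing order and greedily covers sources that the sample missed. It ignores the last part of the sample of the more expensive stars. That unused randomness later removes most of the sources created by its own purchases.
- Phase III completes the solution with a minimum arborescence.

We show that Phases II and III cost $O(\lambda)$ in expectation.

### 4.2 Initialization

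Let $D=\max\{D^+,(\ln n)^{1+\delta},D_0\}$, where $D_0=D_0(\delta)$ is a sufficiently large constant. Define $t$ and the related parameters by
$$M=\ln t,\qquad \ell=\ln M,\qquad L=M/\ell^{17},\qquad Le^t=D,\qquad \bar t=t+23 .\tag{2}$$
Then $\bar t=\ln D-\ln\ln\ln D+17\ln\ln\ln\ln D+O(1)$.

The *class* $\bar c_h$ of a star of positive cost is its cost rounded up to a power of two. Thus $h$ is dear at $\theta$ exactly when $\bar c_h\ge\theta/8$. If $X_\kappa$ is the mass of class $\kappa$, then $\sum_\kappa\kappa X_\kappa\le2\lambda$.

### 4.3 Phase I

Let each star $h$ arrive according to an independent Poisson process of rate $x_h$ on the time interval $[0,\bar t]$. Buy the set $R$ of stars that arrive. Then $\mathbb E\,c(R)\le\bar t\lambda$.

The next lemma describes what such a sample leaves uncovered in a set system. Roughly, every large set of uncovered elements has many members in a single set.

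**Lemma 4.** Let $t$ be large, with $M,\ell,L$ as in (2). Let $\mathcal T$ be a finite family of subsets of a set $E$, repetitions allowed, each of size at most $Le^t$ and with a rate $x_T$. Let $\mathcal C\subseteq\mathcal T$ have total rate $X$. Suppose that, for each element, the sets containing it have total rate at least 1, and those in $\mathcal C$ have total rate at least $\ell^{-2}$.

Let the sets arrive by independent Poisson processes on $[0,t]$. Let $I$ be a set of uncovered elements, given by any function of the arrivals. Suppose that always $|I\cap T|\le b_T$ for $T\in\mathcal T$ and $|I\cap S|\le b$ for $S\in\mathcal C$, where $b\ge1$. Then
$$\mathbb E|I|\le O(bX/\ell^2)+M^{-28}\sum_Tx_Tb_T .$$

*Proof.* Throughout, $S$ and $S'$ range over $\mathcal C$. Put
$$\gamma=\frac1{2\ell^2},\qquad K=\frac M{\ell^{13}},\qquad m=\Big\lfloor\frac M{\ell^8}\Big\rfloor,\qquad\Gamma=M^{30}.$$
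Double counting gives $|E|e^{-t}\le\ell^2LX\le MX$.

Elements of total rate above 2 contribute at most $|E|e^{-2t}\le X/M$, so delete them. Give each arrival a uniform mark in $[0,1]$, and let it cover $v$ only if the mark is at most the reciprocal of the total rate at $v$. This splits each set into finitely many subsets, and can only leave more elements uncovered. We may therefore assume that every element has total rate exactly 1, of which at least $\gamma$ is in $\mathcal C$. Write $x(u,v)=\sum_{T\ni u,v}x_T$.

*Step 1: active elements.* Let $\mathcal F_s$ be the history up to time $s$. Define the martingales
$$p_v(s)=e^{s-t}\,\mathbf 1[v\text{ is uncovered at time }s],\qquad y_v(s)=\Pr(v\in I\mid\mathcal F_s).$$
We call $p_v$ the *weight* of $v$. Let $\tau_v'$ be the first time at which $Ky_v\le bp_v$. Let $\sigma_v$ be the first time at which
$$\sum_{u:\ x(u,v)\ge1/t}x(u,v)\,p_u(s)\ge\Gamma .\tag{3}$$
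Put $\tau_v=\tau'_v\wedge\sigma_v$ and $\hat p_v=p_v(t\wedge\tau_v)$, where $\wedge$ denotes the minimum. Call $v$ *active* at times $s<\tau_v$. Active elements are uncovered. Since $\sum_{v\in S}y_v\le b$,
$$\text{the active elements of each }S\in\mathcal C\text{ have total weight at most }K.\tag{4}$$

By optional stopping, $\Pr(v\in I,\ \tau'_v\le t)\le be^{-t}/K$. These probabilities sum to at most $bX/\ell^2$.

Suppose $\sigma_v\le t$. Scale down the weights in (3) until equality holds. Their total is then at most $\Gamma t$. Hence $\sum_{T\ni v}x_Tn_T\ge\Gamma$, where $n_T=\min\{\Gamma t,\ \sup_s\sum_{u\in T}p_u(s)\}$. The maximal inequality gives $\mathbb En_T\le1+L\ln(\Gamma t)\le M^2$. So the expected number of $v\in I$ with $\sigma_v\le t$ is at most $M^{-28}\sum_Tx_Tb_T$.

It remains to count the elements of $I$ that are active at time $t$.

*Step 2: a moment bound.* Condition on $\mathcal F_s$, and let $S_0\subseteq S$ consist of active elements. Continue the process under any law, absolutely continuous with respect to the original one, in which each member of $S_0$ is covered at rate at least $1-1/(t-s)$. Then for every integer $k\ge1$,
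$$\mathbb E\Big(\frac1K\sum_{u\in S_0}\hat p_u\Big)^k\le k!\,e^k .\tag{5}$$

The argument is that of Garsia's inequality for increasing processes [5]. For a stopping time $\sigma\in[s,t]$, the members of $S_0$ with $t\wedge\tau_u\ge\sigma$ have weight at most $K$ at time $\sigma$, by (4) and continuity of the exponential. By the assumption on rates, their values $\hat p_u$ sum to at most $eK$ in expectation given $\mathcal F_\sigma$. Expand the $k$th power, and order the factors by $t\wedge\tau_u$ at the cost of a factor $k!$. Then sum out the last factor repeatedly. This proves (5).

*Step 3: assigning starting times.* For $0\le j\le M/(30\ell)$, put $w_j=t\Gamma^{-j}\ge1$ and $s_j=t-w_j$. Define
$$\phi_j(u,v)=\frac1{\max\{1,\ -\log_\Gamma(w_j\,x(u,v))\}},\qquad
\beta_j(v)=\frac{3m}K\sum_{S\ni v}x_S\sum_{\substack{u\in S\\ \text{active at }s_j}}p_u(s_j)\,\phi_j(u,v),$$
with $\phi_j(u,v)=0$ if $x(u,v)=0$. Call $v$ *ready at $j$* if it is active at $s_j$ and $\beta_j(v)\le\gamma/2$.

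Divide the indices $j\ge1$ into $\lceil\ell\rceil$ intervals of length $\Omega(M/\ell^2)$. In each interval we choose one nonrandom index, and assign to it all elements that are ready there and not yet assigned.

Consider an interval beginning at $j_0+1$. Let $E'$ be the set of unassigned elements active at $s_{j_0}$, and let $\alpha$ be its expected weight at that time. Fix $u,v$ and put $\xi=x(u,v)$. Define
$$g(s)=\mathbb E[p_u(s)p_v(s);\ v\in E',\ u,v\text{ active at }s],\qquad
G_{uv}=\mathbb E[\hat p_u\hat p_v;\ v\in E',\ u\text{ active at }s_{j_0}].$$
While both elements are active, their weights jump together at rate $\xi$. Hence
$$G_{uv}=g(s_{j_0})+\xi\int_{s_{j_0}}^tg(s)\,ds ,$$
and for $s_{j_0}\le s\le s'$ we have $g(s)\le G_{uv}$ and $g(s')\le e^{\xi(s'-s)}g(s)$.

If $\xi w_j\ge1$, the last inequality gives $g(s_j)\le2\xi\int_{s_{j-1}}^{s_j}g$. Over the other indices $j$, the numbers $\phi_j(u,v)$ sum to at most $2+\ell$. Summing over the interval,
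$$\sum_j\phi_j(u,v)\,g(s_j)\le2\ell\,G_{uv}.$$

We have $\sum_{u,v\in S}G_{uv}=\mathbb E[NN']$, where $N$ is the sum of $\hat p_u$ over the members of $S$ active at $s_{j_0}$, and $N'\le N$ is the sum over $S\cap E'$. By (5), $\mathbb Ee^{N/(2eK)}\le2$. Splitting at $N=K\ell^2$ gives $\mathbb E[NN']\le K\ell^2\,\mathbb EN'+KM^{-4}$. Consequently
$$\sum_j\mathbb E\sum_{v\in E'\text{ active at }s_j}p_v(s_j)\beta_j(v)\le6m\ell^3(\alpha+XM^{-4}).$$

Choose the index with the smallest term. By Markov's inequality, the active elements left unassigned have expected weight at most
$$O(m\ell^7/M)(\alpha+XM^{-4})\le e^{-2}(\alpha+XM^{-4}).$$
Expected active weight does not increase with time, and initially $\alpha\le MX$. So in expectation at most $2X/M$ elements are never assigned and are active at time $t$.

*Step 4: a fractional cover of the assigned elements.* Fix a chosen index $j$, write $w=w_j$, and condition on $\mathcal F_{s_j}$. Only elements active at $s_j$ are considered from now on. Put $z_u=e^w\hat p_u$. Call $u,u'$ *linked* if $x(u,u')>1/(w\Gamma)$. This threshold is at least $1/t$, and every element is linked to itself.

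A *random list* $Q$ from $S$ has independent entries. Each entry equals any given element of $S$ with probability $e^{-w}/K$, and is blank otherwise. This is possible by (4). Let $Q^\circ$ consist of the nonblank entries linked to no other entry. Call $Q$ *good for $v$* if $\sum_{u\in Q}\phi_j(u,v)\le1/3$. In a good list,
$$\text{any }a\ge1\text{ nonblank entries include one with }x(u,v)\le\Gamma^{-3a}/w.\tag{6}$$
In particular no entry is linked to $v$. Define
$$W_S=\mathbb E_Q\prod_{u\in Q^\circ}z_u,\qquad
Y_v=\sum_{S\ni v}x_S\,\mathbb E_Q\Big[\mathbf 1[Q\text{ good for }v]\prod_{u\in Q^\circ}z_u\Big],$$
where the lists from $S$ have length $m$ in $W_S$ and length $m-1$ in $Y_v$.

If $v$ is active at time $t$, then $z_v=e^w$. Inserting $v$ into a good list, in any of $m$ positions, shows that in this case
$$\sum_{S\ni v}x_SW_S\ge\frac mKY_v .\tag{7}$$

Let $P_v$ be the law conditioned on $v$ remaining uncovered, so that sets containing $v$ do not arrive. For a set $B$ of elements, let $P_{v,B}$ be the law in which a set is also forbidden to arrive while it contains an active member of $B$.

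The density $dP_{v,B}/dP_v$ is zero if a forbidden set arrives. Otherwise it is the exponential of the integrated rate of the newly forbidden sets. That rate is at most the number of active members of $B$. It falls short of this number by at most the sum of $x(u,u')$ over the pairs in $B\cup\{v\}$. So if $v$ and the members of $B$ are pairwise unlinked and $|B|<2m$, then
$$\frac{dP_{v,B}}{dP_v}\ \le\ \prod_{u\in B}z_u\ \le\ e^{2m^2/\Gamma}\,\frac{dP_{v,B}}{dP_v}.\tag{8}$$
The same computation without $v$ gives $\mathbb EW_S\le2$.

In Step 5 we prove that every ready $v$ satisfies
$$P_v(Y_v<\gamma/4)\le M^{-2}.\tag{9}$$
Assume this for now. Over all chosen indices, the expected number of assigned elements that remain uncovered and have $Y_v<\gamma/4$ is at most $M^{-2}|E|e^{-t}\le X/M$.

Sum (7) over the other elements of $I$ that are assigned to $j$ and active at time $t$. Their number is at most $\frac{4K}{\gamma m}\,b\sum_Sx_SW_S$, which has expectation $O(bX/\ell^3)$. There are $\lceil\ell\rceil$ chosen indices, so the lemma follows.

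*Step 5: proof of (9).* Put $\bar Y=\sum_{S\ni v}x_S\Pr(Q\text{ good for }v)$. Markov's inequality gives $\bar Y\ge\gamma-\beta_j(v)\ge\gamma/2$, and (8) gives $\mathbb E_vY_v\ge\bar Y$. By Chebyshev's inequality it suffices to show that
$$\mathbb E_vY_v^2\le\bar Y^2+O(M^{-7}).\tag{10}$$

Expand $Y_v^2$ over sets $S,S'\ni v$ and good lists $Q,Q'$. Let $J\subseteq Q^\circ$ consist of the entries linked to an entry of $Q'^\circ$, and define $J'\subseteq Q'^\circ$ symmetrically. Let $B$ consist of the remaining entries of $Q^\circ$ and $Q'^\circ$. Then (8) applies to $B$, and no member of $J\cup J'$ is linked to a member of $B\cup\{v\}$. The terms with $J=\emptyset$ contribute at most $e^{2m^2/\Gamma}\bar Y^2$.

By symmetry, at the cost of a factor 2, it remains to treat $1\le|J|\le|J'|=a$. By (6) there is a linked pair $(u,u')\in J\times J'$ with
$$x(u',v)\le\Gamma^{-3a}/w.\tag{11}$$
Fix the positions of $J$, of $J'$ and of this pair, which can be done in at most $a\,m^{2a+2}$ ways. Also fix the entries in all positions outside $J$ and $J'$. These entries determine $B$.

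By (8), averaging over the entries of $J$ and $J'$ gives at most $2\,\mathbb E_{v,B}[H(1+N)^{2a}]$, where now
$$N=\frac1K\sum_{u\in S\cup S'}\hat p_u,\qquad
H=\frac1{K^2}\sum_{\substack{(u,u')\in S\times S'\\ \text{linked and satisfying (11)}}}\hat p_u\hat p_{u'} .$$
Both sums are restricted to elements linked to no member of $B\cup\{v\}$. Under $P_{v,B}$ these elements are covered at rate at least $1-1/w$, so (5) applies. Since $H\le N^2$, the Cauchy–Schwarz inequality gives
$$\mathbb E_{v,B}[H(1+N)^{2a}]\le\big(\mathbb E_{v,B}H\big)^{1/2}\big(\mathbb E_{v,B}(1+N)^{4a+2}\big)^{1/2}\le M^{3a}\big(\mathbb E_{v,B}H\big)^{1/2}.\tag{12}$$

We next bound $\mathbb E_{v,B}H$ independently of $B$. Take a pair $(u,u')$ occurring in $H$, and put $\xi=x(u,u')$, $\tau=t\wedge\tau_u\wedge\tau_{u'}$ and $\sigma=t\wedge\sigma_u$. Let $P'$ be the law that forbids, after time $s_j$, exactly the sets containing $u$ or $u'$. Then
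$$\mathbb E_{v,B}[z_uz_{u'}]\ \le\ e^2\,\mathbb E_{v,B\cup\{u,u'\}}\,e^{\xi(\tau-s_j)}\ \le\ e^2\,\mathbb E'e^{\xi(\sigma-s_j)}\ =\ e^{2+2w}\,\mathbb E[p_u(\sigma)p_{u'}(\sigma)].\tag{13}$$
The three relations hold for the following reasons.

- The newly forbidden rate is at least $\mathbf 1[u\text{ active}]+\mathbf 1[u'\text{ active}]-\xi\mathbf 1[\text{both active}]-2/w$. The density computation used for (8) then gives the first inequality.
- Obtain both laws by thinning one Poisson process. Before time $\tau$, the arrivals under $P_{v,B\cup\{u,u'\}}$ are a subset of those under $P'$. Fewer arrivals can only increase the left side of (3). So $\tau$ in the first process is at most $\sigma$ in the second.
- The density of $P'$ on $\mathcal F_\sigma$ is $e^{(2-\xi)(\sigma-s_j)}\mathbf 1[u,u'\text{ uncovered at }\sigma]$. This gives the equality.

The left side of (3) has no upward jumps. So at time $\sigma$ the elements linked to $u$ have total weight at most $w\Gamma^2$. Since $\sigma$ does not depend on $u'$,
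$$\sum_{u'\text{ linked to }u}\mathbb E[p_u(\sigma)p_{u'}(\sigma)]\le w\Gamma^2e^{-w}.$$

Let $h_{S,S'}$ be $e^2K^{-2}$ times the sum of $\mathbb E[p_u(\sigma)p_{u'}(\sigma)]$ over all linked pairs in $S\times S'$ satisfying (11). By (13), $\mathbb E_{v,B}H\le h_{S,S'}$ for every $B$. By (11) and (4),
$$\sum_{S'\ni v}x_{S'}h_{S,S'}\le\frac{e^2}{K^2}\cdot\frac{\Gamma^{-3a}}w\cdot w\Gamma^2K\le\Gamma^{-a}.$$
Hence $\sum_{S,S'\ni v}x_Sx_{S'}\sqrt{h_{S,S'}}\le\Gamma^{-a/2}$. With (12), the terms with $J\ne\emptyset$ contribute at most
$$\sum_{a=1}^m4a\,m^{2a+2}M^{3a}\Gamma^{-a/2}\le\sum_{a\ge1}M^{8a-15a}=O(M^{-7}).$$
This proves (10). ∎

### 4.4 Phase II

We buy a set $F_{\theta,\kappa}$ for each scale $\theta$ and each power of two $\kappa\in[\theta/8,M^3\theta]$. Each $\theta$ and each $\kappa$ occurs in at most $5\ell$ such pairs. The *delay* of a dear star is
$$d_{\theta,\kappa}(h)=\begin{cases}0&\text{if }\bar c_h\le\kappa,\\ 4\ell+\sqrt{\bar c_h/\theta}\,/M&\text{otherwise.}\end{cases}$$
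The *release time at $\theta$* of a set $F_{\theta',\kappa}$ is $\bar t$ if $\kappa\ge\theta/8$. Otherwise, in which case $\theta'<\theta$, it is
$$\bar t-4\ell-\sqrt{\theta/(8\theta')}\,/M .$$

For each scale $\theta$, in increasing order, do the following.

1. Let $R_\theta$ consist of the stars of $R$ that are not dear at $\theta$, together with all sets $F_{\theta',\kappa}$ whose release time at $\theta$ is at most 0. Compute the sources at stage $\theta$ for the free set $R_\theta$.

2. Call such a source $S$ *regular* if
$$\mu_\theta(S)\ge1-1/\bar t\qquad\text{and}\qquad\sum_hx_h\sqrt{\bar c_h/\theta}\le M,\tag{14}$$
where $h$ ranges over the dear stars with a head in $S$. Among these stars, the classes above $M^3\theta$ have mass at most $M^{-1/2}$. So some class in $[\theta/8,M^3\theta]$ has mass at least $\ell^{-2}$ among them. Put $S$ in the family $E_{\theta,\kappa}$, where $\kappa$ is the largest such class.

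3. For each $\kappa$, call $S\in E_{\theta,\kappa}$ a *survivor* if no dear star $h$ with a head in $S$ arrives by time $\bar t-d_{\theta,\kappa}(h)$. Buying a star removes the survivors in which it has a head. Form $F_{\theta,\kappa}$ as follows.

   (a) While some dear star $h$ would remove more than $b_h=M^5\bar c_h/\theta$ survivors, buy it.

   (b) While survivors remain, buy a star of class $\kappa$ that removes the most.

Ties are broken by a fixed rule. Let $F$ be the union of all the sets $F_{\theta,\kappa}$.

**Lemma 5.** Given the arrivals of the stars that are not dear at $\theta$, each $F_{\theta',\kappa}$ is determined by the other arrivals up to its release time at $\theta$. In particular, $R_\theta$ depends only on the arrivals of stars that are not dear at $\theta$.

*Proof.* Use induction on $\theta$. Only the case $\kappa<\theta/8$ needs an argument. By induction, $R_{\theta'}$ does not depend on stars dear at $\theta$. Each such star has $d_{\theta',\kappa}(h)\ge4\ell+\sqrt{\theta/(8\theta')}/M$. So Step 3 does not look at its arrivals after the release time. ∎

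**Lemma 6.** $\displaystyle\mathbb E\sum_{\theta,\kappa}\ \sum_{h\in F_{\theta,\kappa}}(c_h+\kappa)=O(\lambda)$.

*Proof.* Fix $\theta,\kappa$ and write $d=d_{\theta,\kappa}$. Condition on the arrivals of the stars not dear at $\theta$. By Lemma 5 this fixes $E_{\theta,\kappa}$. By (14) and the choice of $\kappa$, the dear stars with a head in a given $S\in E_{\theta,\kappa}$ satisfy
$$\sum_hx_hd(h)\le4\ell\,(5/\ell+M^{-1/2})+1\le22,\qquad\text{and so}\qquad\sum_hx_h(\bar t-d(h))^+\ge t .$$

Regard each dear star as the set of members of $E_{\theta,\kappa}$ in which it has a head. This set has size at most $D=Le^t$. Give it the rate $x_h(\bar t-d(h))^+/t\le2x_h$. After rescaling time for each star, the survivors are the uncovered elements of Lemma 4, with $\mathcal C$ the stars of class $\kappa$. Their expected number is at most $\ell^2LX_\kappa\le MX_\kappa$.

In Step 3(a) we have $c_h+\kappa\le9M^3\bar c_h$, which is at most $9\theta/M^2$ per removed survivor. This step therefore contributes $O(\kappa X_\kappa/M)$ in expectation.

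For Step 3(b), let $b$ run through $1,2,4,\dots$ up to the first power of two $b^*\ge M^2$. Let $I_b$ be the set of survivors at the first moment of this step when no star of class $\kappa$ would remove more than $b$ of them. The expected number of purchases before $I_{b^*}$ is reached is at most $X_\kappa/M$. The number of later purchases is at most $\sum_b2|I_b|/b$.

Lemma 4 applies to each of the $O(\ell)$ sets $I_b$, with the bounds $b_h$ ensured by Step 3(a). So Step 3(b) contributes in expectation
$$O(\kappa X_\kappa/\ell)+O(\ell M^{-20}\lambda_\theta),$$
where $\lambda_\theta$ is the sum of $x_hc_h$ over the stars with $\theta/8\le\bar c_h\le M^3\bar t^{\,2}\theta$. The more expensive stars have rate zero.

Each star counts in $O(M)$ of the numbers $\lambda_\theta$, so $\sum_\theta\lambda_\theta=O(M\lambda)$. Since each $\theta$ and each $\kappa$ occurs in at most $5\ell$ pairs, the total is $O(\lambda)$. ∎

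### 4.5 Phase III

Compute a minimum arborescence for the free set $R\cup F$, and buy its stars.

**Lemma 7.** $\mathbb E\,\Phi(R\cup F)=O_\delta(\lambda)$.

*Proof.* By Lemma 3(b), it suffices to bound $\sum_\theta\theta\,\mathbb E\nu^*(\theta)$ for this free set.

Fix $\theta$ and condition on the arrivals of the stars not dear at $\theta$. Build $R\cup F$ from $R_\theta$ in order of time. Add a dear star at each of its arrivals, including repeated ones. Add each remaining set $F_{\theta',\kappa}$ at its release time. By Lemma 5, what has been built by time $s$ is independent of the arrivals after $s$.

Let $S$ be an exposed source at stage $\theta$ for $R\cup F$.

*Case 1: some added star has a head in $S$.* Consider the last such addition, and let $s$ be its time. By Lemma 2, $S$ is a source at stage $\theta$ for the free set just after that addition. Since the added star is free, $S$ contains its tail.

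So each star added at time $s$ gives at most one candidate for $S$, and this candidate is determined at time $s$. If it is exposed, the probability that no later arrival has a head in it is at most $e^{-(\bar t-s)/2}$.

The arrivals therefore account for at most $2\sum_{h\text{ dear}}x_h$ sources in expectation. Multiplied by $\theta$ and summed over the scales, this is $O(\lambda)$.

A star of $F_{\theta',\kappa}$ contributes, over all scales, at most
$$\sum_{\theta\le8\kappa}\theta+\sum_{\theta>8\kappa}\theta M^{-2}\exp\big(-\sqrt{\theta/(32\theta')}\,/M\big)=O(\kappa+\theta')=O(\kappa).$$
By Lemma 6, these contributions total $O(\lambda)$ in expectation.

*Case 2: no added star has a head in $S$.* By Lemma 2, $S$ is a source for $R_\theta$. A given source for $R_\theta$ falls in this case with probability at most $e^{-\bar t\mu_\theta(S)}$. It cannot be regular, because every regular source contains a head of a dear star of $R$ or of a star of some $F_{\theta,\kappa}$.

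By Lemma 3(a), at most $2\bar t\lambda/\theta$ sources violate the first condition of (14). Over all scales, the exposed ones contribute at most
$$2\bar t\lambda\,|\Theta|\,e^{-(1-\varepsilon)\bar t}.$$
This is $O_\delta(\lambda)$, since $e^{-\bar t}\le M/D$ and $|\Theta|=O(\ln n)=O(D^{1-2\varepsilon})$. This is the only place where $D\ge(\ln n)^{1+\delta}$ is used.

At most $\frac DM\sum_{h\text{ dear}}x_h\sqrt{\bar c_h/\theta}$ sources violate only the second condition. Each falls in Case 2 with probability at most $e^{1-\bar t}\le M/D$. They contribute at most
$$\sum_hx_h\sum_{\theta\le8\bar c_h}\sqrt{\bar c_h\theta}=O(\lambda).\qquad∎$$

### 4.6 Performance guarantee

**Theorem 2.** For every fixed $\delta>0$ there are a constant $D_0$ and a randomized polynomial-time algorithm with the following guarantee. Whenever an $r$-branching cover exists, the algorithm returns one of expected cost at most
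$$\big(\ln D-\ln\ln\ln D+17\ln\ln\ln\ln D+O_\delta(1)\big)\,\mathrm{LP},$$
where $D=\max\{D^+,(\ln n)^{1+\delta},D_0\}$.

*Proof.* The stars bought form a spanning set. By Lemmas 6 and 7, its expected cost is at most
$$\mathbb E\big[c(R)+c(F)+\Phi(R\cup F)\big]\le(\bar t+O_\delta(1))\lambda .$$
Lemma 1 and (2) give the stated bound.

The algorithm needs only the first arrival of each star. After solving (1), it performs $O(\log n)$ runs of Edmonds' algorithm and polynomially many greedy steps. ∎

**Corollary 1.** For fixed $\delta>0$, DTCP on digraphs with $D^+\ge(\ln n)^{1+\delta}$ has a randomized polynomial-time algorithm with expected ratio $\ln D^+-(1-o(1))\ln\ln\ln D^+$. On arbitrary digraphs its expected ratio is at most $\ln n-(1-o(1))\ln\ln\ln n$.

*Proof.* Apply Theorem 2 to every feasible root and keep the cheapest result. For the second statement, the bound increases with $D$, and $D\le n$ for large $n$. ∎

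## 5 Final remarks

Theorem 2 also holds for directed Steiner tree in quasi-bipartite graphs, relative to the cut relaxation of [4]. There $D^+$ may be replaced by the maximum outdegree of a Steiner node. One takes $U$ to be the set of terminals in Lemma 1 and omits the change of costs.

Theorems 1 and 2 show that the behaviour of (1) changes near $D^+=(\ln n)^{1+o(1)}$. For large degrees its gap is below $\ln D^+$ when $D^+\ge(\ln n)^{1+\delta}$, while it can exceed $\ln D^+$ with $D^+=\Omega(\ln n/\ln\ln n)$. It remains open whether the saving can be raised to order $\ln\ln D^+$, and whether it can be obtained without solving a linear program.
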